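# Dimension-Free Unitary Matching of Von Neumann-Algebra-Valued Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel mean embedding gives a distance between measures with values in a von Neumann algebra, such as quantum measurements. This distance depends on the basis in which each measure is written. For commuting values, Birkhoff's theorem turns its minimization over changes of basis into a convex problem. For noncommuting values, Birkhoff's theorem is false. In this paper, we prove a robust substitute whose constants do not depend on the tracial algebra, the kernel, or the number of outcomes. Suppose a unital quantum channel transports one normalized family of operators to another at squared cost $\varepsilon$. Then a unitary does so at squared cost $O(\varepsilon^{1/18})$, and a unitary with a matrix ancilla does so at squared cost $O(\varepsilon\log(1/\varepsilon))$. The second rate is optimal, whereas without an ancilla a cost of order $\sqrt\varepsilon$ can be necessary. It follows that the distance between unitary orbits of matrix tuples is Hölder equivalent to the free Wasserstein distance, uniformly in the dimension. We also prove an orthogonalization theorem for positive operator-valued measures that holds for every normalized kernel and has the optimal order.

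## 1 Introduction

Kernel mean embedding (KME) represents a measure by a vector, so that measures can be compared through a norm. Hashimoto et al. [1, 2] extended it to measures with values in a von Neumann algebra $\mathcal A$. One of their motivations was to analyze quantum measurements, that is, positive operator-valued measures (POVMs); see also [3]. For a scalar kernel, the embedding of such a measure is a square-summable family $a=(a_i)$ in $\mathcal A$. The trace of the squared maximum mean discrepancy (MMD) between two measures is then $\sum_i\|a_i-b_i\|_2^2$.

However, this number changes when one of the measures is written in another basis. To decide whether two devices perform nearly the same measurement, one must minimize $\sum_i\|Ua_iU^*-b_i\|_2^2$ over unitaries $U$. To decide whether a device is nearly projective, one must minimize over projection-valued measures (PVMs). Neither problem is convex. If $a$ and $b$ each consist of commuting Hermitian matrices, Birkhoff's theorem allows one to replace the unitaries by the convex set of unital channels without loss. This is the argument of Hoffman and Wielandt [4]. In general, a unital channel need not be a mixture of unitaries [5], and it need not come from a unitary in any larger tracial algebra [6].

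In this paper, we show that the convex problem nevertheless controls the nonconvex one, with universal constants. If a unital channel achieves a small squared cost $\varepsilon$, then the following squared costs are achievable, up to constant factors.

| Matching by | Upper bound | Worst-case lower bound |
|---|---|---|
| a unitary | $\varepsilon^{1/18}$ | $\varepsilon^{1/2}$ |
| a unitary with a matrix ancilla | $\varepsilon\log(1/\varepsilon)$ | $\varepsilon\log(1/\varepsilon)$ |
| a unitary, when the target is a matrix PVM | $\varepsilon\log(1/\varepsilon)$ | $\varepsilon\log(1/\varepsilon)$ |

The last two rows are sharp. The first row shows that a power law holds and that an ancilla changes the exponent. We do not determine its optimal exponent.

The closest earlier result is Haagerup's theorem on $\delta$-related tuples of unitaries, a main step in his proof that injective $\mathrm{II}_1$ factors are hyperfinite [7, Section 4]. It is a qualitative form of the first row, with a threshold that depends on the number of unitaries. Our estimate is polynomial and independent of that number. Channel costs appear in quantum optimal transport [8] and as an alternative to the free Wasserstein distance of Biane and Voiculescu [9] in [10, Section 6.2]. Optimal free couplings of matrix tuples can require algebras that are not Connes embeddable [10, Proposition 1.6]. Our results show that matrix couplings lose at most a logarithm. In the operator norm, and with infinite ampliations, a related Hölder estimate was obtained in [11].

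We also round POVMs to PVMs. The orthogonalization lemma from the theory of nonlocal games [12, 13] was given its linear form by de la Salle [14]. In our language it concerns the kernel $k(x,y)=\delta_{x,y}$, so it applies when repeated measurements usually give *identical* outcomes. We treat every normalized kernel, so the outcomes need only be *similar*. The price is a logarithm, and we show that it cannot be removed.

Section 2 fixes the setting, and Section 3 defines the matching distances. The rounding theorems are stated in Section 4 and the lower bounds in Section 5. Section 6 gives applications, and Section 7 concludes. Notation is collected in Appendix A, and all proofs are in Appendices B and C.

## 2 Background

We recall unital channels in Subsection 2.1 and the KME in Subsection 2.2.

### 2.1 Tracial von Neumann algebra and unital channel

Throughout, $\mathcal A$ is a von Neumann algebra with a faithful normal tracial state $\tau$, and $\|c\|_2=\tau(c^*c)^{1/2}$. The main example is $\mathbb C^{m\times m}$ with its normalized trace.

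A *family* is a finite or countable sequence $a=(a_i)$ of self-adjoint elements of $\mathcal A$ such that $\|a\|_2^2:=\sum_i\|a_i\|_2^2<\infty$. It is *normalized* if $\|a\|_2\le1$. We write $\langle a,b\rangle=\sum_i\tau(a_ib_i)$. Operations on families act entrywise. Entries that are not self-adjoint are handled by listing their real and imaginary parts, which changes none of the costs below.

A *unital channel* on $\mathcal A$ is a map
$$\Psi(c)=\sum_jK_jcK_j^*,\qquad K_j\in\mathcal A,\qquad \sum_jK_j^*K_j=\sum_jK_jK_j^*=1,$$
where the sums are finite or strongly convergent. Its adjoint is $\Psi^*(c)=\sum_jK_j^*cK_j$. On $\mathbb C^{m\times m}$, these are exactly the unital trace-preserving completely positive maps.

### 2.2 $\mathcal A$-valued measure and its KME

Let $\mathcal X$ be a measurable space. A *normalized kernel* is a real positive definite kernel $k$ with $k(x,x)=1$ whose reproducing kernel Hilbert space is separable and consists of measurable functions. Fix an orthonormal basis $(e_i)$ of that space, so that $k(x,y)=\sum_ie_i(x)e_i(y)$. In these coordinates, the KME of [1] for the kernel $k\cdot1_{\mathcal A}$ and the associated scalar MMD are
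$$\Phi(\mu)=\Big(\int_{\mathcal X}e_i\,d\mu\Big)_i,\qquad \gamma(\mu,\nu)=\|\Phi(\mu)-\Phi(\nu)\|_2 .$$
Every finite family is the KME of an $\mathcal A$-valued measure on a finite set with the kernel $\delta_{x,y}$. We therefore state most results for families.

A *POVM* is a weakly countably additive measure with positive values in $\mathcal A$ and total mass $1$. It need not have finite variation. A *PVM* is a POVM whose values are projections. Kadison's inequality shows that the KME of a POVM is a normalized family. We call
$$\kappa(\mu):=1-\|\Phi(\mu)\|_2^2\in[0,1]$$
the *unsharpness* of $\mu$. It vanishes for every PVM. If $\mu$ is finitely supported, with atoms $\mu_x$, then $\kappa(\mu)=\sum_{x,y}(1-k(x,y))\tau(\mu_x\mu_y)$.

## 3 Matching of $\mathcal A$-valued measures

In this section, we define the distances to be compared.

**Definition 3.1 (Matching distances).** For families $a,b$ with the same index set, put
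$$d_n(a,b)=\inf\big\{\|W(a\otimes1)W^*-b\otimes1\|_2 : W\in\mathcal A\otimes\mathbb C^{n\times n}\text{ unitary}\big\},\qquad d_\infty=\inf_nd_n .$$
The factor $\mathbb C^{n\times n}$ carries its normalized trace and is called the *ancilla*. The *cost* of a unital channel is
$$c_\Psi(a,b)=\sum_j\|bK_j-K_ja\|_2^2=\|a\|_2^2+\|b\|_2^2-2\langle b,\Psi(a)\rangle,\tag{1}$$
and $d_{\rm ch}(a,b)^2=\inf_\Psi c_\Psi(a,b)$.

Thus $d_1$ is the distance between unitary orbits, and $d_1(\Phi(\mu),\Phi(\nu))=\inf_U\gamma(U\mu U^*,\nu)$. The following facts are standard.

**Proposition 3.2.** *We have $d_{\rm ch}\le d_\infty\le d_1$. If $\mathcal A=\mathbb C^{m\times m}$ and each of $a$ and $b$ is a commuting family, then the three distances are equal.*

## 4 Rounding of unital channels

In this section, we prove converses to these inequalities. Subsection 4.1 rounds a channel to a unitary with an ancilla, Subsection 4.2 removes the ancilla, and Subsection 4.3 treats projective measurements. We use the continuous increasing function
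$$\omega(\varepsilon)=\varepsilon\Big(3+\log\frac4\varepsilon\Big),\qquad 0\le\varepsilon\le4 .$$

### 4.1 Rounding with an ancilla

**Theorem 4.1.** *For normalized families $a,b$ in any tracial von Neumann algebra,*
$$d_\infty(a,b)^2\le\omega\big(d_{\rm ch}(a,b)^2\big).$$

The unitary is the polar part of a free Gaussian combination of the operators $K_j$. Polar rounding of Gaussian matrices is known from the little Grothendieck problem [15]. Here we compute its entire effect on the cost, which turns out to be an average over odd alternating powers of $\Psi$ and $\Psi^*$.

### 4.2 Removal of the ancilla

**Theorem 4.2.** *For normalized families $a,b$ in any tracial von Neumann algebra,*
$$d_1(a,b)\le4\,d_\infty(a,b)^{1/17}.$$

The proof runs a random walk on the unitary group of $\mathcal A\otimes\mathbb C^{n\times n}$. Its drift is an operator version of Lohe's synchronization flow [16], which pulls a unitary $W$ toward its partial trace. That flow stalls when the partial trace vanishes, so we add noise drawn from the coefficients of $W$ itself. The mean squared distance from $W$ to $\mathcal A$ then decays at least like $e^{-t}$, and the cost grows at most like $e^{16t}$. Neither rate depends on $n$.

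**Corollary 4.3 (Robust Birkhoff theorem).** *For normalized families $a,b$ in any tracial von Neumann algebra,*
$$d_{\rm ch}(a,b)\le d_1(a,b)\le5\,d_{\rm ch}(a,b)^{1/18}.$$

### 4.3 Rounding to projection-valued measures

**Theorem 4.4 (Orthogonalization for every kernel).** *Let $k$ be a normalized kernel, let $\mu$ be an $\mathcal A$-valued POVM, and put $\kappa=\kappa(\mu)$. Then*
$$\inf_\nu\gamma(\mu,\nu)^2\le\kappa\Big(1+2\log\frac1\kappa\Big),$$
*where $\nu$ ranges over finitely supported $\mathcal A$-valued PVMs on $\mathcal X$. If $\mathcal X$ is finite, there is a random PVM, constructed without reference to the kernel, that satisfies this bound in expectation for every normalized kernel.*

The construction is a noncommutative form of Kleinberg–Tardos rounding [17], with random spectral thresholds as in Connes [18]. For rank-one atoms it is the sequential sampler for determinantal processes [19]. The key point is that the unsharpness of the part not yet rounded is a supermartingale.

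**Corollary 4.5.** *Let $\mathcal A=\mathbb C^{m\times m}$, let $a$ be a normalized family, and let $b$ be the KME of a PVM for a normalized kernel. Then $d_1(a,b)^2\le16\,\omega(d_{\rm ch}(a,b)^2)$.*

## 5 Specific examples and optimality

We give two examples. The first shows that the logarithms above are necessary. The second shows that removing an ancilla must cost a power.

### 5.1 Phase-space measurement

On the torus $\mathbb T^2\subset\mathbb C^2$, consider the kernel $k(z,w)=\frac12\operatorname{Re}(\bar z_1w_1+\bar z_2w_2)$.

**Theorem 5.1.** *There are constants $c,C>0$ such that the following hold for all large $N$.*

1. *There are normalized $4$-tuples $a,b$ in $\mathbb C^{N^2\times N^2}$, with $b$ the KME of a PVM, such that $d_{\rm ch}(a,b)^2\le C/N$ and $d_\infty(a,b)^2\ge c(\log N)/N$. The same lower bound holds for the squared distance between any trace-preserving copies of $a$ and $b$ in a common tracial algebra.*
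2. *There is a $\mathbb C^{N\times N}$-valued POVM $\mu$ on $\mathbb T^2$ such that $\kappa(\mu)\le C/N$ and $\gamma(\mu,\nu)^2\ge c(\log N)/N$ for every PVM $\nu$. This also holds for the Gaussian kernel $e^{-\|z-w\|^2}$ on $\mathbb T^2$.*

Hence Theorem 4.1, Theorem 4.4 and Corollary 4.5 are optimal up to constants. The example uses Voiculescu's clock and shift matrices [20]. A related logarithm occurs in the finite Balian–Low theorem [21].

### 5.2 A parity obstruction

**Theorem 5.2.** *For every even $m$, there are normalized triples $a,b$ in $\mathbb C^{m\times m}$ such that*
$$d_2(a,b)\le\frac{\pi}{m}\qquad\text{and}\qquad d_1(a,b)\ge\sqrt{\frac2m}.$$

A single ancilla qubit can therefore reduce the distance from order $\sqrt\delta$ to order $\delta$. In particular, the exponents in Theorem 4.2 and Corollary 4.3 cannot exceed $1/2$. The obstruction is the mod $2$ $K$-theory of a dimension drop algebra (cf. [22]). We detect it by a winding number, as in [23].

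## 6 Applications

We apply the results to the MMD in Subsection 6.1 and to free optimal transport in Subsection 6.2. Subsection 6.3 records two further consequences.

### 6.1 Basis-free maximum mean discrepancy

Let $\mu,\nu$ be finitely supported $\mathbb C^{m\times m}$-valued POVMs. By Eq. (1), the squared channel distance between their embeddings is
$$\varepsilon=\min_\Psi\sum_{x,y}k(x,y)\,\tau\big(\mu_x\mu_y+\nu_x\nu_y-2\nu_y\Psi(\mu_x)\big).$$
This is a semidefinite program in the $m^2\times m^2$ Choi matrix of $\Psi$, and it uses only kernel evaluations. Corollary 4.3 gives
$$\varepsilon\le\min_U\gamma(U\mu U^*,\nu)^2\le25\,\varepsilon^{1/18}.$$
So a convex program of polynomial size tests whether two measurements nearly agree up to a change of basis. Its guarantee does not deteriorate with the dimension or the number of outcomes.

### 6.2 Free Wasserstein distance

Let $a$ and $b$ be finite families of the same length in tracial algebras $\mathcal A$ and $\mathcal B$. Their free Wasserstein distance $d_{\rm W}(a,b)$ is the infimum of $\|a'-b'\|_2$ over families $a',b'$ in a common tracial algebra that have the same joint moments as $a$ and $b$, respectively [9]. Let $d_{\rm ucp}(a,b)^2$ be the infimum of the last expression in Eq. (1) over all unital trace-preserving completely positive maps $\Psi:\mathcal A\to\mathcal B$.

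**Theorem 6.1.** *For normalized finite families,*
$$d_{\rm ucp}^2\le d_{\rm W}^2\le\omega(d_{\rm ucp}^2).$$
*If $\mathcal A=\mathcal B=\mathbb C^{m\times m}$, then also*
$$d_{\rm W}^2\le d_\infty^2\le\omega(d_{\rm W}^2)\qquad\text{and}\qquad d_{\rm W}\le d_1\le5\,d_{\rm W}^{1/18}.$$

The first upper bound has the optimal order by Theorem 5.1. The last estimate is a Hoffman–Wielandt theorem for noncommuting matrices: two tuples have close unitary orbits exactly when their laws are close, uniformly in the size and number of the matrices. By Theorem 5.2, it has no dimension-free Lipschitz version.

### 6.3 Other applications

Let $u_1,\dots,u_d$ and $v_1,\dots,v_d$ be unitaries in $\mathcal A$. Suppose some unital channel satisfies $\frac1d\sum_{i,j}\|v_iK_j-K_ju_i\|_2^2\le\delta$. Corollary 4.3 gives
$$\inf_U\frac1d\sum_i\|Uu_iU^*-v_i\|_2^2\le25\,\delta^{1/18}.$$
This is the polynomial form of Haagerup's theorem mentioned in Section 1.

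Next, let $\mu$ be a POVM on a set $\mathcal X\subseteq\{\pm1\}^d$, such as a code. Put $A_i=\sum_xx_i\mu_x$ and $\kappa=\frac1d\sum_i\tau(1-A_i^2)$. Theorem 4.4, applied to $k(x,y)=\frac1d\sum_ix_iy_i$, gives commuting self-adjoint unitaries $B_i\in\mathcal A$ with joint spectrum in $\mathcal X$ such that
$$\frac1d\sum_i\|A_i-B_i\|_2^2\le\kappa\Big(1+2\log\frac1\kappa\Big).$$
This is an orthogonalization lemma for the Hamming distance with no dependence on $d$ or $\mathcal X$.

## 7 Conclusions

We proved that unital channels control the unitary matching of von Neumann-algebra-valued measures with universal constants. The loss is exactly logarithmic when an ancilla is allowed or the target is a matrix PVM. In general it is polynomial. The best exponent in Theorem 4.2 lies in $[1/17,1/2]$, and its value remains open. Our proofs use a trace and a scalar kernel, and we make no claim for general states or operator-valued kernels.

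# Appendix

Appendix A fixes notation. Appendix B proves the two general rounding theorems, and Appendix C proves the remaining statements.

## A Notations and terminologies

We write $\|c\|$ for the operator norm, $\|c\|_p=\tau(|c|^p)^{1/p}$, and $\operatorname{Tr}$ for the unnormalized matrix trace. The imaginary unit is $\mathrm i$, probabilistic expectation is $\mathbb E$, and $0\log(1/0)=0$. We identify $c\in\mathcal A$ with $c\otimes1$.

We use two standard facts. A unital trace-preserving completely positive map is a contraction for $\|\cdot\|_2$. Every element $T$ of a tracial von Neumann algebra can be written as $T=U|T|$ with $U$ a unitary of that algebra.

## B Detailed derivation of Theorems 4.1 and 4.2

### B.1 The sign of an operator-valued semicircular element

Let $(\mathcal C,\tau)$ be tracial, and let $\eta:\mathcal C\to\mathcal C$ be normal, unital and completely positive, with $\tau(\eta(x)y)=\tau(x\eta(y))$. Then $\eta$ is a self-adjoint contraction on $L^2(\mathcal C)$. Write $\hat x$ for the vector of $L^2(\mathcal C)$ given by $x$.

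A *Fock model* for $\eta$ is a normal representation of $\mathcal C$ containing $L^2(\mathcal C)$ as a subrepresentation, together with a bounded operator $L$, such that:

- $L^*xL=\eta(x)$ for $x\in\mathcal C$, and $L^*$ vanishes on $L^2(\mathcal C)$;
- the vector $\hat1$ defines a faithful trace on the von Neumann algebra generated by $\mathcal C$ and $S=L+L^*$.

**Lemma B.1.** *In a Fock model, $F=\operatorname{sgn}(S)$ is a self-adjoint unitary. Every normalized family $X$ in $\mathcal C$ satisfies*
$$\|FXF-X\|_2^2\le\omega(\varepsilon),\qquad\text{where }\varepsilon=2\langle X,X-\eta(X)\rangle .$$

*Proof.* Define $P_0=1$, $P_1(t)=t$ and $P_{l+1}=tP_l-P_{l-1}$. These are the orthonormal polynomials of the semicircle law, and $P_l(2\cos\vartheta)=\sin((l+1)\vartheta)/\sin\vartheta$.

Since $L^*L=1$, induction gives $P_l(S)\xi=L^l\xi$ for $\xi\in L^2(\mathcal C)$. For a unit vector $\xi$, these vectors are orthonormal. Hence the spectral measure of $S$ at $\xi$ is the semicircle law. Taking $\xi=\hat1$ and using faithfulness, we see that $S$ has no kernel. Thus $F^2=1$.

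Expand $\operatorname{sgn}=\sum_l\alpha_lP_l$ in $L^2$ of the semicircle law. Then $\sum_l\alpha_l^2=1$, the even coefficients vanish, and for odd $l$,
$$|\alpha_l|=\frac4\pi\Big|\int_0^{\pi/2}\sin((l+1)\vartheta)\sin\vartheta\,d\vartheta\Big|=\frac2\pi\Big(\frac1l+\frac1{l+2}\Big)\le\frac4{\pi l}.$$
We have $F\xi=\sum_l\alpha_lL^l\xi$ for $\xi\in L^2(\mathcal C)$. For self-adjoint $x\in\mathcal C$, the relations for $L$ give $\langle L^l\hat x,xL^{l'}\hat1\rangle=\delta_{l,l'}\,\tau(x\eta^l(x))$. Therefore
$$\tau(xFxF)=\langle F\hat x,xF\hat1\rangle=\sum_l\alpha_l^2\,\tau(x\eta^l(x)).$$
Summing over the entries of $X$ gives
$$\|FXF-X\|_2^2=\sum_{l\text{ odd}}2\alpha_l^2\,\langle X,X-\eta^l(X)\rangle .$$

For $t\in[-1,1]$, we have $1-t^l\le\min\{l(1-t),2\}$. By the spectral theorem for $\eta$, the last sum is at most
$$\frac{16}{\pi^2}\sum_{l\text{ odd}}\min\Big\{\frac\varepsilon l,\frac4{l^2}\Big\}\le\frac{16}{\pi^2}\Big(\varepsilon+\frac12\int_1^\infty\min\Big\{\frac\varepsilon t,\frac4{t^2}\Big\}dt\Big)=\frac8{\pi^2}\,\omega(\varepsilon).\qquad\square$$

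**Proof of Theorem 4.1.** Fix a unital channel $\Psi$. In $\mathcal C=\mathbb C^{2\times2}\otimes\mathcal A$, put
$$H_j=\begin{pmatrix}0&K_j^*\\K_j&0\end{pmatrix},\qquad\eta(x)=\sum_jH_jxH_j,\qquad X=\begin{pmatrix}a&0\\0&b\end{pmatrix}.$$
Then $\sum_jH_j^2=1$, the family $X$ is normalized, and $2\langle X,X-\eta(X)\rangle=c_\Psi(a,b)$.

Let $\ell_j$ be the creation operators on a full Fock space, so that $\ell_j^*\ell_{j'}=\delta_{j,j'}$. The free semicircular elements $s_j=\ell_j+\ell_j^*$ generate a von Neumann algebra $\mathcal N$ on which the vacuum state is a faithful trace. The series $L=\sum_jH_j\otimes\ell_j$ converges $*$-strongly, because its terms have orthogonal ranges and $\sum_jH_j^2=1$. It gives a Fock model with $S=\sum_jH_j\otimes s_j$.

The matrix $S$ is off-diagonal, and so is its odd function $F$. The lower left entry of $F$ is thus a unitary $W\in\mathcal A\,\bar\otimes\,\mathcal N$. By Lemma B.1,
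$$\|WaW^*-b\|_2^2=\|FXF-X\|_2^2\le\omega(c_\Psi(a,b)).$$

It remains to replace $\mathcal N$ by a matrix algebra. The left side is continuous in the unitary $W$ for $\|\cdot\|_2$, by dominated convergence over the entries. Write $W=e^{\mathrm ih}$ with $h$ self-adjoint. Since $\|e^{\mathrm ih}-e^{\mathrm ih'}\|_2\le\|h-h'\|_2$, we may assume, at an arbitrarily small cost, that $h$ is a self-adjoint polynomial in finitely many $s_j$ with coefficients in $\mathcal A$.

There are uniformly bounded Hermitian $n\times n$ matrices whose joint moments converge to those of these $s_j$ [24]. Substituting them into $h$ gives uniformly bounded self-adjoint elements $h_n\in\mathcal A\otimes\mathbb C^{n\times n}$. Expanding the exponentials shows that
$$\tau(b_ie^{\mathrm ih_n}a_ie^{-\mathrm ih_n})\to\tau(b_ie^{\mathrm ih}a_ie^{-\mathrm ih})$$
for each $i$. These terms are bounded by the summable sequence $\|a_i\|_2\|b_i\|_2$. Hence $d_\infty(a,b)^2\le\omega(c_\Psi(a,b))$. Take the infimum over $\Psi$. $\square$

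### B.2 A random walk that removes the ancilla

Fix $n$ and normalized families $a,b$. Let $E:\mathcal A\otimes\mathbb C^{n\times n}\to\mathcal A$ be the normalized partial trace. For $Y\in\mathcal A\otimes\mathbb C^{n\times n}$, put $\partial Y=(b_iY-Ya_i)_i$. Then $\|\partial Y\|_2\le2\|Y\|$, and
$$\partial(XY^*Z)=(\partial X)Y^*Z-X(\partial Y)^*Z+XY^*(\partial Z).\tag{2}$$
For a unitary $W$, we have $\|\partial W\|_2=\|WaW^*-b\|_2$.

Choose a basis $\xi_1=1,\xi_2,\dots,\xi_{n^2}$ of $\mathbb C^{n\times n}$ that is orthonormal for the normalized trace. Write a unitary $W$ as $\sum_jW_j\otimes\xi_j$. Then $T:=E(W)=W_1$ is a contraction, and
$$\sum_jW_j^*W_j=\sum_jW_jW_j^*=1,\qquad\sum_j\|\partial W_j\|_2^2=\|\partial W\|_2^2.\tag{3}$$

Let $G=n\zeta W_J$, where $J$ is uniform on $\{1,\dots,n^2\}$ and $\zeta$ is independent and uniform on $\{\pm1,\pm\mathrm i\}$. By Eq. (3),
$$\mathbb E\,G^*G=\mathbb E\,GG^*=1,\qquad\mathbb E\|\partial G\|_2^2=\|\partial W\|_2^2.\tag{4}$$
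Terms that carry a factor $\zeta^{\pm1}$ or $\zeta^{\pm2}$ have mean zero. One step of the walk, with step size $0<s\le1$, is
$$W'=W\exp(W^*H-H^*W),\qquad H=sG+s^2T.$$
The exponent is skew-adjoint, so $W'$ is unitary. Put $T'=E(W')$.

**Lemma B.2.** *There is a constant $C_n$, depending only on $n$, such that for every unitary $W$,*
$$\mathbb E(1-T'^*T')\le(1-s^2)(1-T^*T)+C_ns^3,\tag{5}$$
$$\mathbb E(1-T'T'^*)\le(1-s^2)(1-TT^*)+C_ns^3,\tag{6}$$
$$\mathbb E\|\partial W'\|_2^2\le(1+16s^2)\|\partial W\|_2^2+C_ns^3.\tag{7}$$
*The first two are operator inequalities in $\mathcal A$.*

*Proof.* Since $\|G\|\le n$, we have $W'=W+sD_1+s^2D_2+O_n(s^3)$ in operator norm, where
$$D_1=G-WG^*W,\qquad D_2=T-WT^*W+\tfrac12W(W^*G-G^*W)^2.$$
By Eq. (4), $\mathbb E(W^*G-G^*W)^2=-2$. Hence
$$\mathbb ED_1=0,\qquad\mathbb ED_2=T-WT^*W-W.$$

Put $Q_j=E(WW_j^*W)$ and $Q=Q_1=E(WT^*W)$. Then $\mathbb E\,E(D_2)=-Q$. Also $E(D_1)=n(\zeta W_J-\bar\zeta Q_J)$, so
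$$\mathbb E\,[E(D_1)^*E(D_1)]=1+\sum_jQ_j^*Q_j\ge1+Q^*Q.$$
The coefficient of $s$ in $\mathbb E\,T'^*T'$ vanishes. The coefficient of $s^2$ is at least
$$1+Q^*Q-T^*Q-Q^*T=1-T^*T+(Q-T)^*(Q-T)\ge1-T^*T.$$
This proves (5). Reversing the order of the products proves (6).

For (7), put $\delta=\|\partial W\|_2$. The coefficient of $s$ in $\mathbb E\|\partial W'\|_2^2$ vanishes. The coefficient of $s^2$ is
$$\mathbb E\|\partial G\|_2^2+\mathbb E\|\partial(WG^*W)\|_2^2+2\operatorname{Re}\big\langle\partial W,\ \partial T-\partial(WT^*W)-\partial W\big\rangle,$$
where the inner product is the one associated with $\|\cdot\|_2$. The first term equals $\delta^2$. By Eqs. (2) and (4), $\partial(WG^*W)$ is a sum of three terms, each of mean squared norm $\delta^2$. So the second term is at most $9\delta^2$. Finally, $\|\partial T\|_2\le\delta$ by Eq. (3), and $\|\partial(WT^*W)\|_2\le3\delta$ by Eq. (2). So the third term is at most $(2+6-2)\delta^2$. The total is at most $16\delta^2$. $\square$

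**Proof of Theorem 4.2.** Start from any unitary $W\in\mathcal A\otimes\mathbb C^{n\times n}$, and put $\delta=\|\partial W\|_2\le2$. Fix $t>0$. Run $l\ge t$ steps of size $s=\sqrt{t/l}$, using fresh randomness at each step. Let $T$ be the partial trace of the final unitary. Iterating Lemma B.2 and using $ls^3\to0$ gives, as $l\to\infty$,
$$\mathbb E(1-T^*T)\le e^{-t}+o(1),\qquad\mathbb E(1-TT^*)\le e^{-t}+o(1),\qquad\mathbb E\|\partial T\|_2^2\le e^{16t}\delta^2+o(1).$$

For each of the finitely many outcomes, write $T=U|T|$ with $U\in\mathcal A$ unitary. Then
$$(U-T)^*(U-T)=(1-|T|)^2\le1-T^*T,$$
and likewise $(U-T)(U-T)^*\le1-TT^*$. Consequently, both $\mathbb E\|(U-T)a\|_2^2$ and $\mathbb E\|b(U-T)\|_2^2$ are at most $e^{-t}+o(1)$.

Now $\partial U=\partial T+b(U-T)-(U-T)a$. Minkowski's inequality and the limit $l\to\infty$ give
$$d_1(a,b)\le e^{8t}\delta+2e^{-t/2}.$$
The dependence on $n$ has disappeared. If $0<\delta<2$, choose $e^{-t/2}=(\delta/2)^{1/17}$ to obtain $d_1(a,b)\le4(\delta/2)^{1/17}$. The cases $\delta=0$ and $\delta=2$ follow by letting $t\to\infty$ and $t\to0$. Take the infimum over $n$ and $W$. $\square$

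## C Proofs

### Proof of Proposition 3.2

Clearly $d_\infty\le d_1$. By Eq. (3), the coefficients of a unitary $W$ define a unital channel of cost $\|\partial W\|_2^2$. Hence $d_{\rm ch}\le d_\infty$.

In the commuting case, take orthonormal joint eigenbases $(f_p)$ of $a$ and $(h_q)$ of $b$, with joint eigenvalues $x_p,y_q\in\ell^2$. Then
$$c_\Psi(a,b)=\frac1m\sum_{p,q}\|x_p-y_q\|^2\sum_j|\langle h_q,K_jf_p\rangle|^2 .$$
The inner sums form a doubly stochastic matrix. By Birkhoff's theorem, some permutation has no larger cost. It defines a unitary sending one eigenbasis to the other. $\square$

### Proof of Corollary 4.3

Put $d=d_{\rm ch}(a,b)\le2$. The case $d=0$ is immediate from Theorems 4.1 and 4.2. Otherwise they give
$$d_1\le4\,\omega(d^2)^{1/34}=4\,d^{1/18}\Big(d^{1/9}\big(3+2\log\tfrac2d\big)\Big)^{1/34}.$$
The inner expression is largest at $\log(2/d)=15/2$, where it is less than $9$. Finally, $4\cdot9^{1/34}<5$. $\square$

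### Proof of Theorem 4.4

First let $\mathcal X$ have $n\ge2$ points, and put $a=\Phi(\mu)$. Start with $p_0=1$. Given the projection $p_j$, choose $x_j\in\mathcal X$ and $t_j\in(0,1)$ uniformly and independently, and set
$$r_j=1_{(t_j,1]}(p_j\mu_{x_j}p_j),\qquad p_{j+1}=p_j-r_j.$$
The spectral projection $r_j$ lies below $p_j$. These variables are measurable in the separable $L^2$-space of the algebra generated by the $\mu_x$, since the threshold map is a pointwise limit of continuous functional calculi.

Condition on $p=p_j$, and drop the index $j$. Since $\int_0^11_{(t,1]}(h)\,dt=h$ for $0\le h\le1$,
$$\mathbb E\,r=\frac pn,\qquad\mathbb E\,[e_i(x)r]=\frac{pa_ip}{n}.\tag{8}$$
Thus $\mathbb E\,\tau(p_j)=w_j:=(1-1/n)^j$, and $p_j$ decreases to zero almost surely. So $\nu_x=\sum_{j:\,x_j=x}r_j$ defines a random PVM that does not depend on the kernel.

For a projection $p$, define
$$\mathcal E(p)=\tau(p)-\sum_i\tau(pa_ipa_i).$$
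Then $\mathcal E(1)=\kappa$ and $\mathcal E(p)\le\tau(p)$. Expanding $\sum_i\|ra_ir-e_i(x)r\|_2^2\ge0$ and using $\sum_ie_i(x)^2=1$ gives
$$\sum_i\tau(ra_ira_i)\ge2\sum_ie_i(x)\tau(ra_i)-\tau(r).$$
It follows that
$$\begin{aligned}\mathcal E(p-r)&=\mathcal E(p)-\tau(r)+2\sum_i\tau(ra_ipa_i)-\sum_i\tau(ra_ira_i)\\&\le\mathcal E(p)+2\sum_i\big(\tau(ra_ipa_i)-e_i(x)\tau(ra_i)\big).\end{aligned}$$
By Eq. (8), the last sum has conditional mean zero. Hence $\mathbb E\,\mathcal E(p_j)\le\min\{\kappa,w_j\}$.

Next,
$$1-\langle\Phi(\nu),a\rangle=\sum_j\Big(\tau(r_j)-\sum_ie_i(x_j)\tau(r_ja_i)\Big).$$
The $j$th term equals $\sum_y(1-k(x_j,y))\tau(r_j\mu_y)$, so it is nonnegative. By Eq. (8), its conditional mean is $\mathcal E(p_j)/n$. Since $w_j-w_{j+1}=w_j/n$,
$$\mathbb E\big(1-\langle\Phi(\nu),a\rangle\big)\le\sum_j\frac{\min\{\kappa,w_j\}}n\le\int_0^1\min\Big\{\frac\kappa w,1\Big\}dw=\kappa\Big(1+\log\frac1\kappa\Big).$$
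The identity $\gamma(\mu,\nu)^2=2(1-\langle\Phi(\nu),a\rangle)-\kappa$ finishes the finite case.

For general $\mathcal X$, put $\phi(x)=(e_i(x))_i\in\ell^2$. By separability, there are measurable maps $q_l:\mathcal X\to\mathcal X$ with finite range such that $\phi\circ q_l\to\phi$ pointwise. Kadison's inequality and dominated convergence give
$$\gamma\big(\mu,(q_l)_*\mu\big)^2\le\int\|\phi-\phi\circ q_l\|^2\,d(\tau\circ\mu)\to0.$$
Apply the finite case to $(q_l)_*\mu$, whose unsharpness tends to $\kappa$. $\square$

### Proof of Corollary 4.5

Write $b=\Phi(\nu_0)$, and let $\Psi$ have cost $\varepsilon$. The POVM $\mu=\Psi^*\circ\nu_0$ is finitely supported, and $\Phi(\mu)=\Psi^*(b)$. With $\kappa=\kappa(\mu)$, Eq. (1) becomes
$$\varepsilon=\|a-\Phi(\mu)\|_2^2+\kappa.$$
By the finite case of Theorem 4.4, there is a PVM $\nu$ such that
$$R:=\gamma(\mu,\nu)^2+\kappa\le2\kappa\big(1+\log(1/\kappa)\big)\le2\omega(\varepsilon).$$
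The same computation as for $\varepsilon$ shows that $R=c_\Psi(\Phi(\nu),b)$. Each of the families $\Phi(\nu)$ and $b$ is commuting, so Proposition 3.2 gives $d_1(\Phi(\nu),b)\le\sqrt R$. Therefore
$$d_1(a,b)\le\sqrt\varepsilon+2\sqrt R\le4\sqrt{\omega(\varepsilon)}.\qquad\square$$

### Proof of Theorem 5.1

**Lemma C.1.** *There is $c>0$ with the following property. Let $u,v,u',v'$ be unitaries in a tracial von Neumann algebra such that $uv=e^{\mathrm i\theta}vu$ with $0<\theta\le1$, and $u'v'=v'u'$. Then*
$$\|u-u'\|_2^2+\|v-v'\|_2^2\ge c\,\theta\log(1/\theta).$$

*Proof.* Put $x_r=u^ru'^{-r}$, $y_r=v^rv'^{-r}$ and $\rho_r=\max\{\|x_r-1\|_3,\|y_r-1\|_3\}$.

*A lower bound at each scale.* Suppose $\varphi=r^2\theta\le1$. The conjugates $\tilde x=v^rx_rv^{-r}$ and $\tilde y=u^ry_ru^{-r}$ satisfy
$$\tilde yx_r=u^rv^rv'^{-r}u'^{-r}=e^{\mathrm i\varphi}\tilde xy_r.$$
For unitaries $g,h$, we have $1-\operatorname{Re}g=\frac12|g-1|^2$ and
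$$\operatorname{Im}\big(\tau(gh)-\tau(g)-\tau(h)\big)=-\tau\big((1-\operatorname{Re}g)\operatorname{Im}h\big)-\tau\big((1-\operatorname{Re}h)\operatorname{Im}g\big).$$
By Hölder's inequality, this has modulus at most $\rho_r^3$ for each of the pairs $(\tilde y,x_r)$ and $(\tilde x,y_r)$. The sum $\tau(g)+\tau(h)$ is the same for both pairs. Put $z=\tau(\tilde xy_r)$, so that $|z-1|\le2\rho_r$. Subtracting the two identities gives
$$2\rho_r^3\ge\operatorname{Im}\big((e^{\mathrm i\varphi}-1)z\big)\ge\sin\varphi-2\rho_r\varphi.$$
If $\rho_r\le1/4$, the right side is at least $\varphi/3$. Otherwise $\rho_r^3>1/64$. In either case,
$$\rho_r^3\ge r^2\theta/64.\tag{9}$$

*Summation over scales.* We use the argument of Marchaud's inequality. Put $\Delta_r=x_{2r}-2x_r+1$. Since $x_{2r}-x_r=u^r(x_r-1)u'^{-r}$, the parallelogram law gives
$$\|\Delta_r\|_2^2=4\|x_r-1\|_2^2-\|x_{2r}-1\|_2^2.$$
Telescoping, together with $\|\Delta_r\|\le4$, yields
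$$\sum_{j\ge0}4^{-j}\|\Delta_{2^j}\|_3^3\le16\|u-u'\|_2^2.$$
The sequence $\beta_j=4^{-j/3}\|x_{2^j}-1\|_3$ lies in $\ell^3$. From $2(x_r-1)=(x_{2r}-1)-\Delta_r$, we get
$$2\beta_j\le4^{1/3}\beta_{j+1}+4^{-j/3}\|\Delta_{2^j}\|_3.$$
Taking $\ell^3$-norms gives $\sum_j\beta_j^3\le16(2-4^{1/3})^{-3}\|u-u'\|_2^2$. The same argument applies to $y_r$, so
$$\sum_{j\ge0}4^{-j}\rho_{2^j}^3\le228\big(\|u-u'\|_2^2+\|v-v'\|_2^2\big).$$
By (9), at least $\log_4(1/\theta)$ terms on the left are at least $\theta/64$. $\square$

We now construct the examples. On $\ell^2(\mathbb Z/N)$, let $u\delta_l=e^{\mathrm i\theta l}\delta_l$ and $v\delta_l=\delta_{l+1}$, where $\theta=2\pi/N$. Let $g$ be the unit vector proportional to $\max\{0,1-|l|/\sqrt N\}$ for $|l|\le N/2$. Then
$$\|ug-g\|^2+\|vg-g\|^2=O(1/N).$$
For $z=(e^{\mathrm i\theta q},e^{-\mathrm i\theta p})$ with $0\le p,q<N$, put $g_z=u^pv^qg$. The commutation relation gives $\|(u-z_1)g_z\|=\|ug-g\|$ and $\|(v-z_2)g_z\|=\|vg-g\|$. The operator $\sum_zg_zg_z^*$ commutes with $u$ and $v$, so it equals $N\cdot1$.

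*Part 1.* Identify $\mathbb C^N\otimes\mathbb C^N$ with the space having orthonormal basis $(\delta_z)$. Let $a$ consist of the real and imaginary parts of $(u\otimes1,v\otimes1)/\sqrt2$. Let $b$ consist of those of the multiplication operators $(z_1,z_2)/\sqrt2$. The operators
$$K_{z,l}=N^{-1/2}\,\delta_z\,(g_z\otimes\delta_l)^*$$
define a unital channel. Its cost is $\frac12(\|ug-g\|^2+\|vg-g\|^2)=O(1/N)$. Any copies of $a$ and $b$ satisfy the same algebraic relations, so Lemma C.1 gives the lower bounds.

*Part 2.* Put $\mu_z=g_zg_z^*/N$, $\hat u=\sum_zz_1\mu_z$ and $\hat v=\sum_zz_2\mu_z$. These last two operators are contractions, and
$$\operatorname{Re}\tau(u^*\hat u)=\operatorname{Re}\langle g,ug\rangle=1-O(1/N).$$
The same holds for $\hat v$. Hence $\kappa(\mu)=O(1/N)$ and $\|\hat u-u\|_2^2+\|\hat v-v\|_2^2=O(1/N)$.

For a PVM $\nu$, the operators $u'=\int z_1\,d\nu$ and $v'=\int z_2\,d\nu$ are commuting unitaries, and
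$$2\gamma(\mu,\nu)^2=\|\hat u-u'\|_2^2+\|\hat v-v'\|_2^2.$$
Lemma C.1 and the triangle inequality give the claim for large $N$.

The Gaussian kernel is $k_G=e^{-4(1-k)}$. We have $1-k_G\le4(1-k)$, and $k_G-4e^{-4}k$ is positive definite by its power series. So passing to $k_G$ multiplies $\kappa$ by at most $4$ and $\gamma^2$ by at least $4e^{-4}$. $\square$

### Proof of Theorem 5.2

Write $m=2N$ and $h=\pi/N$. With the Pauli matrices $\sigma_1,\sigma_3$, define the $2\times2$ triples $R(t)=(\cos t\cdot1,\ \sin t\,\sigma_3,\ \sin t\,\sigma_1)$. Put
$$a=(1,0,0)\oplus(-1,0,0)\oplus\bigoplus_{j=1}^{N-1}R(jh),\qquad b=\bigoplus_{j=1}^NR\big((j-\tfrac12)h\big),$$
where the first two summands of $a$ are one-dimensional. Both triples have norm at most $\sqrt2$. We divide them by $\sqrt2$ at the end.

*Upper bound.* Up to unitary equivalence, $a\oplus a$ and $b\oplus b$ are sums of blocks $R(t)$ with parameters
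$$0,\ h,\ h,\ 2h,\ 2h,\dots,\ \pi\qquad\text{and}\qquad\tfrac h2,\ \tfrac h2,\ \tfrac{3h}2,\ \tfrac{3h}2,\dots,\ \pi-\tfrac h2,$$
respectively. Matching the blocks in order moves each parameter by $\pi/m$. Since $\|R(t)-R(t')\|_2\le\sqrt2\,|t-t'|$, we get $d_2(a,b)\le\sqrt2\,\pi/m$.

*Lower bound.* Let $b'$ be any unitary conjugate of $b$. For a triple $c$, put
$$z_s(c)=c_1+\mathrm i(\cos s\,c_2+\sin s\,c_3),\qquad0\le s\le\pi.$$
Each $z_s(R(t))$ lies in $SU(2)$. So $z_s(a)$ and $z_s(b')$ are unitaries, and $w_s=z_s(a)^*z_s(b')$ has determinant $-1$.

Suppose $\|z_s(a)-z_s(b')\|<2$ for all $s$. Then $-1$ is never an eigenvalue of $w_s$. With the principal logarithm, $(\pi\mathrm i)^{-1}\operatorname{Tr}\log w_s$ is an odd integer that depends continuously on $s$. It is therefore constant. But $z_\pi=z_0^*$, so $w_\pi$ is conjugate to $w_0^*$. The odd integer then equals its own negative, which is impossible.

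Hence, for some $s$,
$$4\le\|z_s(a)-z_s(b')\|^2\le m\,\|z_s(a-b')\|_2^2\le m\,\|a-b'\|_2^2.$$
Thus $d_1(a,b)\ge2/\sqrt m$. Dividing both triples by $\sqrt2$ proves the theorem. $\square$

### Proof of Theorem 6.1

Copies $a',b'$ in a common algebra give trace-preserving embeddings $\iota_a,\iota_b$ of the algebras $W^*(a),W^*(b)$ generated by $a,b$. With $E$ denoting trace-preserving conditional expectations, the map
$$\Psi=\iota_b^{-1}\circ E_{W^*(b')}\circ\iota_a\circ E_{W^*(a)}$$
has cost $\|a'-b'\|_2^2$. Hence $d_{\rm ucp}\le d_{\rm W}$.

Conversely, let $\Psi:\mathcal A\to\mathcal B$ be unital, trace-preserving and completely positive, with trace adjoint $\Psi^*$. On $\mathcal C=\mathcal A\oplus\mathcal B$, with the averaged trace, put $\eta(x\oplus y)=\Psi^*(y)\oplus\Psi(x)$. By Shlyakhtenko's construction of operator-valued semicircular elements [25, Section 2], every normal unital completely positive map satisfying $\tau(\eta(x)y)=\tau(x\eta(y))$ has a Fock model. Take one for $\eta$.

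Let $J=1\oplus(-1)$. Since $\eta(J)=-J$, we have $(JL+LJ)^*(JL+LJ)=0$. So $S$, and hence $F=\operatorname{sgn}(S)$, anticommutes with $J$. Conjugation by $F$ therefore exchanges $1\oplus0$ and $0\oplus1$. The corner at $0\oplus1$, with its normalized trace, contains the trace-preserving copies $a'=F(a\oplus0)F$ and $b'=0\oplus b$. For $X=a\oplus b$, Lemma B.1 gives
$$\|a'-b'\|_2^2=\|FXF-X\|_2^2\le\omega(c_\Psi(a,b)),$$
where the left side is computed in the corner. This proves the first assertion.

For matrices, $d_{\rm ch}=d_{\rm ucp}\le d_{\rm W}\le d_\infty\le d_1$. The remaining bounds follow from Theorem 4.1 and Corollary 4.3. $\square$
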